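# A Finite Description of the Extreme Points of Mixed-Integer Programs over a Real Quadratic Field

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed-integer program whose constraint matrix and right-hand side lie in one real quadratic field may have infinitely many extreme points. We show that they split into finitely many computable families generated by the powers of a unit. If such a program has a finite infimum that is not attained, then it has a minimizing sequence of extreme points on a single hyperbola. Neither statement holds over any subfield of the reals of degree greater than two. For a fixed matrix over a real quadratic field, $n$ integer variables and any real right-hand side, a ball of radius $R$ contains $O((\log R)^{\lfloor n/2\rfloor})$ extreme points. This exponent is sharp; for general real data it is $n-1$.

## 1. Introduction

One irrational coefficient is enough to give an integer program infinitely many extreme points. The standard instance is due to Meyer [10]. Written with a slack variable, it is

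$$(P)\qquad \begin{aligned}&\text{minimize} && y\\ &\text{subject to} && y=\alpha x_1-x_2,\\ &&& x_1\ge1,\quad x_2\ge 0,\quad y\ge0,\quad x_1,x_2\ \text{integer},\end{aligned}$$

with $\alpha>0$ irrational. Its infimum $0$ is not attained. The general problem is

$$(M)\qquad \begin{aligned}&\text{minimize} && c_1x+c_2y\\ &\text{subject to} && A_1x+A_2y=b,\\ &&& x\ge0,\quad y\ge 0,\quad x\ \text{integer},\end{aligned}$$

with $m$ equations, $x\in\mathbb R^{n}$ and $y\in\mathbb R^{n_2}$. Let $S$ be its feasible set and $E$ the set of extreme points of $\operatorname{conv}(S)$.

Meyer [10] showed that $E$ is finite when $n_2=0$, when $A_1$ and $A_2$ are rational, or when $x$ is bounded on $S$. Meyer and Qi [11] showed that a feasible and bounded problem can lack an optimal solution only if $E$ is infinite. We ask what such an infinite set looks like. Can it still be listed in finite terms? Is the planar behavior of (P) the only way in which an optimum can be lost?

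In the plane, the first question belongs to the theory of continued fractions. Lagrange's theorem gives periodicity for quadratic $\alpha$, and Lenstra and Shallit [9] showed that the convergents satisfy a linear recurrence only in that case. In higher dimensions, German and Lakshtanov [5] relate periodicity of the integer hull of a simplicial cone to the existence of an integral automorphism of the cone. A polyhedron with quadratic data need have no such automorphism. Dey and Morán [3] give conditions for integer hulls to be closed or polyhedral. Linear integer arithmetic with one quadratic scalar can be decided by finite automata (see Hieronymi, Nguyen and Pak [8]), and we use that idea in one step.

As for counting, Cook, Hartmann, Kannan and McDiarmid [2] proved that a fixed number of rational inequalities of encoding size $\varphi$ in a fixed number $n$ of integer variables give $O(\varphi^{n-1})$ extreme points. On the integer points of a box of side $R$, a real inequality is equivalent to a rational one of size $O(\log R)$. Their result therefore gives the bound $O((\log R)^{n-1})$ for real data. The construction of Bárány, Howe and Lovász [1], which uses a totally real field of degree $n$, attains this exponent. I know of no earlier improvement for quadratic data.

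Section 2 examines products of copies of (P). In Section 3 we prove that, for matrices over a real quadratic field, these products have the largest possible order of growth. In Section 4 we assume that $b$ also lies in the field, and we describe $E$ exactly. Section 5 answers the second question: planar minimizing sequences always exist over a field if and only if its degree is at most two. Section 6 states a remaining problem.

Throughout, $K=\mathbb Q(\sqrt D)\subset\mathbb R$ is a real quadratic field, with $D$ a positive nonsquare integer, and $\mathcal O$ is its ring of integers. A prime denotes conjugation in $K$, applied entrywise to vectors. We fix a unit $\varepsilon>1$ of $\mathcal O$ with $\varepsilon'=\varepsilon^{-1}$. We write $\mathbb N=\{0,1,\dots\}$, and $\operatorname{ext}X$ for the set of extreme points of $\operatorname{conv}(X)$.

## 2. An Example

Take $\alpha=\sqrt D$ in (P). Replacing $x_1$ by $x_1+1$ puts the problem in the form (M).

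**Example.** *The product of $d$ copies of this problem has $n=2d$ and $\operatorname{rank}A_2=d$. For some $\gamma>0$ and all large $R$, it has at least $\gamma(\log R)^d$ extreme points of norm at most $R$.*

On the feasible set of (P), the form $Dx_1^2-x_2^2$ takes positive integer values. Let $\nu$ be the least of them, attained at $(\hat x_1,\hat x_2)$, and put $\lambda=\hat x_1\sqrt D+\hat x_2$. Let $\eta=s+t\sqrt D$, where $s,t$ are positive integers with $s^2-Dt^2=1$. For $k\in\mathbb N$, the equation $x_1\sqrt D+x_2=\lambda\eta^k$ defines a feasible point with $Dx_1^2-x_2^2=\nu$, namely

$$(x_1,x_2,y)=\eta^{k}\,\frac{\lambda}{2}\Big(\frac1{\sqrt D},\,1,\,0\Big)+\eta^{-k}\,\frac{\nu}{2\lambda}\Big(\frac1{\sqrt D},\,-1,\,2\Big).\tag{2.1}$$

Every feasible $x$ lies in the strictly convex set $\{x_1>0,\ Dx_1^2-x_2^2\ge\nu\}$, so the points (2.1) are extreme. Their norms grow geometrically. Since a product of extreme points is extreme in the product, the claim follows. □

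## 3. A Bound on the Number of Extreme Points

Put
$$d^*=\min\{\lfloor n/2\rfloor,\ \operatorname{rank}A_2\}.$$

**Theorem 1.** *Let $A_1$ and $A_2$ have entries in $K$. There is a constant $C$, depending only on $K$ and these matrices, with the following property. For every $b\in\mathbb R^m$ and every ball $B\subset\mathbb R^n$ of radius $R\ge2$,*
$$\#\{(x,y)\in E: x\in B\}\le C(\log R)^{d^*}.$$
*For each $K$, $n$ and $\operatorname{rank}A_2$, the exponent cannot be lowered.*

We first remove the continuous variables. Let $J$ index a linearly independent set $A_J$ of columns of $A_2$, possibly empty. Let $L_J$ be a left inverse of $A_J$ over $K$. Define $\phi_J(x)=(x,y)$, where $y$ equals $L_J(b-A_1x)$ on $J$ and $0$ elsewhere. Put $X_J=\{x:\phi_J(x)\in S\}$.

**Lemma 1.** *We have $E=\bigcup_J\phi_J(\operatorname{ext}X_J)$, and $\phi_J(x)\in E$ if and only if $x\in\operatorname{ext}X_J$. Each nonempty $X_J$ has the form*
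$$X=\{x\in\mathbb Z^n: a_jx\ge\beta_j,\ j=1,\dots,N\},\tag{3.1}$$
*where the rows $a_j\in K^n$ span $K^n$ and do not depend on $b$. At most $\operatorname{rank}A_2$ of the rows are not rational. If $b\in K^m$, then all $\beta_j\in K$.*

*Proof.* The injective affine map $\phi_J$ carries $X_J$ onto the set of points of $S$ whose $y$ is supported in $J$. The convex hull of that set is a face of $\operatorname{conv}(S)$, which gives the equivalence. If $(x,y)\in E$, then $y$ is a vertex of $\{y\ge0:A_2y=b-A_1x\}$, so its support is an admissible $J$. This gives the union.

The set $X_J$ is defined by integrality, by $x\ge0$, by the $|J|$ inequalities $L_J(b-A_1x)\ge0$, and by $Gx=h$, where
$$G=(I-A_JL_J)A_1,\qquad h=(I-A_JL_J)b.$$
If $h\notin K^m$, then $X_J$ is empty. Otherwise write $G=G_0+\sqrt D\,G_1$ and $h=h_0+\sqrt D\,h_1$ with rational parts. For integer $x$, the system $Gx=h$ is equivalent to $G_0x=h_0$, $G_1x=h_1$, which we write as pairs of rational inequalities. □

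The next lemma is where the degree two enters. It is a case of the known relation between flags and involutions (compare Springer [13]), and we include a proof.

**Lemma 2.** *Let $a_1,\dots,a_n$ be a basis of $K^n$. There are a basis $\ell_1,\dots,\ell_n$ with entries in $\mathcal O$ and an involution $\sigma$ of $\{1,\dots,n\}$ such that, for all $i$,*
$$\operatorname{span}(\ell_1,\dots,\ell_i)=\operatorname{span}(a_1,\dots,a_i),\qquad \ell_i'=\ell_{\sigma(i)}.$$
*If $i<\sigma(i)$, then $a_i$ is not rational.*

*Proof.* For $f\in K^n$, let $h(f)$ be the least $i\ge 0$ with $f\in\operatorname{span}(a_1,\dots,a_i)$. Among the vectors with $h(f)=i$, choose $f_i$ to minimize $h(f')$, and call the minimum $\sigma(i)$. If $a_i$ is rational, then $\sigma(i)\le h(a_i')=i$.

Let $j=\sigma(i)$. The vector $f_i'$ shows that $\sigma(j)\le i$. Suppose that $\sigma(j)<i$, and choose $\lambda\in K$ with $h(f_i'-\lambda f_j)<j$. Then $f=f_i-\lambda'f_j'$ has $h(f)=i$ and $h(f')<j$, contrary to the choice of $f_i$. Thus $\sigma$ is an involution.

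For $i<\sigma(i)$, take $\ell_i=f_i$ and $\ell_{\sigma(i)}=f_i'$. For $i=\sigma(i)$, the rational vectors $f_i+f_i'$ and $(f_i-f_i')/\sqrt D$ both have $h\le i$. Since $f_i$ is a combination of them, one of them has $h=i$, and we take it as $\ell_i$. Finally, multiply all the $\ell_i$ by a common positive integer to clear denominators. □

Fix such $\ell_i$ and $\sigma$ for each of the finitely many ordered bases that can be chosen from the rows of (3.1).

**Lemma 3.** *Let $X$ be as in (3.1), with rows in $K^n$ that span $K^n$. There is a constant $C_1\ge1$, computable from the rows and independent of the $\beta_j$, with the following property. For every $x\in\operatorname{ext}X$, some ordered basis of rows satisfies*
$$|\ell_i(x-\bar x)|\cdot|\ell_{\sigma(i)}(x-\bar x)|\le C_1,\qquad i=1,\dots,n,\tag{3.2}$$
*where $\bar x$ is the point at which the inequalities of that basis are all tight.*

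*Proof.* We use the reflection argument of [6] and [2]. Let $s_j=a_jx-\beta_j\ge0$. Go through the rows in order of nondecreasing slack, and keep each row that is independent of those before it. Renumber so that the kept rows are $a_1,\dots,a_n$, in this order. Then $s_1\le\dots\le s_n$, and each nonzero row $a_j$ lies in $\operatorname{span}(\ell_1,\dots,\ell_i)$ for some $i$ with $s_i\le s_j$.

Expand each $\ell_i$ in the basis $a_1,\dots,a_n$, and each row $a_j$ in the basis $\ell_1,\dots,\ell_n$. Let $C_0$ bound the sum of the absolute values of the coefficients in each expansion. Since $a_k(x-\bar x)=s_k$ for $k\le n$, we have
$$|\ell_i(x-\bar x)|\le C_0s_i.\tag{3.3}$$
Moreover,
$$z\in\mathbb Z^n\ \text{ and }\ |\ell_iz|\le s_i/C_0\ \text{ for all } i\le n\quad\Longrightarrow\quad z=0.\tag{3.4}$$
Indeed, such a $z$ satisfies $|a_jz|\le s_j$ for every row, so $x\pm z\in X$.

Let $d$ be the number of transpositions of $\sigma$. For rational $z$ we have $\ell_{\sigma(i)}z=(\ell_iz)'$. Hence the $\mathbb Q$-linear map
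$$\mathbb Q^n\to\mathbb Q^{n-2d}\times K^d,\qquad z\mapsto(\ell_iz)_{i\le\sigma(i)},$$
is injective, and so bijective. The image of $\mathbb Z^n$ therefore contains $q\mathbb Z^{n-2d}\times q\mathcal O^d$ for some positive integer $q$.

If $i=\sigma(i)$, apply (3.4) to the vector $z$ with $\ell_iz=q$ and all other $\ell_kz=0$. This gives $s_i<C_0q$.

If $i<\sigma(i)$, then (3.4) shows in the same way that no nonzero $\xi\in q\mathcal O$ has $|\xi|\le s_i/C_0$ and $|\xi'|\le s_{\sigma(i)}/C_0$. Minkowski's theorem gives
$$s_is_{\sigma(i)}\le C_0^2q^2\sqrt{\operatorname{disc}K}.$$

These two bounds and (3.3) imply (3.2). We take the largest constant over all ordered bases. □

*Proof of Theorem 1.* By Lemmas 1 and 3, it suffices to fix $J$ and an ordered basis, and to count the integer points of $B$ that satisfy (3.2). Such a point is determined by the numbers $\ell_ix$ with $i\le\sigma(i)$.

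If $i=\sigma(i)$, then $\ell_ix$ is an integer within $\sqrt{C_1}$ of $\ell_i\bar x$. It takes $O(1)$ values.

If $i<\sigma(i)$, put
$$\xi=\ell_ix\in\mathcal O,\qquad (s,t)=(\xi-\ell_i\bar x,\ \xi'-\ell_{\sigma(i)}\bar x),\qquad \mu=\max\{1,|s|,|t|\}.$$
Suppose that $2^k\le\mu<2^{k+1}$. Since $|st|\le C_1$, the point $(s,t)$ lies in the rectangle $|s|\le2^{k+1}$, $|t|\le C_12^{-k}$, or in its transpose. Each has area $8C_1$.

Distinct $\xi_1,\xi_2\in\mathcal O$ satisfy $|\xi_1-\xi_2|\,|\xi_1'-\xi_2'|\ge1$. An axis-parallel rectangle of area less than $1$ therefore accounts for at most one $\xi$, and each $k$ accounts for at most $2(8C_1+1)$ values of $\xi$. As $x$ ranges over $B$, the number $\mu$ stays in a subinterval of $[1,\infty)$ of length $O(R)$. Thus only $O(\log R)$ values of $k$ occur.

By Lemmas 1 and 2, $\sigma$ has at most $d^*$ transpositions. None of the constants depends on $b$ or on the center of $B$, so the bound follows.

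For sharpness, use the Example with $d=d^*$. To reach the prescribed $n$ and rank, add integer variables with zero columns and continuous variables constrained to equal zero. □

The proof applies to any system (3.1) whose rows span $K^n$. In particular, if $Q$ is a polytope with facet normals in $K^n$, then the integer hull of $tQ+v$ has $O((\log t)^{\lfloor n/2\rfloor})$ vertices for $t\ge2$, uniformly in $v\in\mathbb R^n$. For the regular dodecahedron and icosahedron, in their usual coordinates over $\mathbb Q(\sqrt5)$, the bound is $O(\log t)$. When all the rows are rational, $\sigma$ is the identity and we recover Meyer's finiteness theorem.

## 4. A Finite Description

A *Pell family of rank $d\ge0$* is a set
$$\Big\{v+\sum_{i=1}^d\big(\eta^{k_i}u_i+\eta^{-k_i}w_i\big):\ k\in\mathbb N^d,\ k_1\le\dots\le k_d\Big\},\tag{4.1}$$
where $\eta>1$ is an integer power of $\varepsilon$, the vectors $v,u_i,w_i$ lie in $K^{n+n_2}$, and

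(i) the $x$-part of $v$ is rational, and the $x$-parts of $u_i$ and $w_i$ are conjugate;

(ii) the $x$-parts of $u_1,w_1,\dots,u_d,w_d$ are linearly independent.

A family of rank $0$ is a point. A family of rank $1$ lies on a hyperbola, as in (2.1). In general, a family is an injective affine image of the ordered $d$-tuples from such a sequence.

**Theorem 2.** *If $A_1$, $A_2$ and $b$ have entries in $K$, then $E$ is a disjoint union of finitely many Pell families of rank at most $d^*$, with a common $\eta$. The families can be computed from the data.*

Lemma 3 will supply a list of candidates. The next two lemmas select the extreme points among them.

**Lemma 4.** *There is a computable number $H=H(n)$ with the following property. A point $x$ of a set (3.1) is not extreme if and only if it is the average of at most $H$ points of $X\setminus\{x\}$, repetitions being allowed.*

*Proof.* Only necessity needs proof. Among the simplices that contain $x$ and have their vertices in $X\setminus\{x\}$, choose one with the fewest integer points. Then $x$ lies in its relative interior. No other integer point lies there: such a point would belong to $X$, and it could replace a vertex to give a smaller simplex containing $x$.

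Hensley [7] proved that an $r$-dimensional lattice polytope with exactly one interior lattice point has volume at most an explicit number $V(r)$. Apply this in the integer lattice of the affine hull of the simplex. The barycentric coordinates of $x$ are ratios of integer determinants, with common denominator at most $r!\,V(r)$. We may take $H=\max_{1\le r\le n}r!\,V(r)$. □

Encode $k\in\mathbb N^d$ by the shortest word over $\{0,1\}^d$ whose $i$th track has a single $1$, in position $k_i$. Positions are numbered from $0$. Call $Z\subset\mathbb N^d$ *regular* if a finite automaton accepts exactly the encodings of its elements. Boolean combinations of regular sets are regular.

The following lemma is an instance of the automata methods of [4] and [8].

**Lemma 5.** *Let $\Phi$ be a Boolean combination of linear inequalities over $K$ in the quantities $z_1,\dots,z_r$, $\varepsilon^{\pm k_1},\dots,\varepsilon^{\pm k_d}$ and $\varepsilon^{\pm l_1},\dots,\varepsilon^{\pm l_e}$. Then the set*
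$$\{k\in\mathbb N^d:\ \Phi\text{ holds for some }z\in\mathbb Z^r,\ l\in\mathbb N^e\}$$
*is regular, and an automaton for it can be computed.*

*Proof.* Put $T=\varepsilon+\varepsilon^{-1}$ and
$$U_j=\frac{\varepsilon^{j+1}-\varepsilon^{-j-1}}{\varepsilon-\varepsilon^{-1}}.$$
The $U_j$ are increasing integers with $U_0=1$ and $U_{j+1}\le TU_j$. By the greedy algorithm, every integer is a finite combination of the $U_j$ with integer digits in $[-T,T]$. Give each $z_i$ a track of such digits, and give each exponent a track with a single $1$.

For a word $\delta_0\cdots\delta_L$ over the resulting finite alphabet, one inequality of $\Phi$ reads
$$\sum_{j=0}^L\big(g(\delta_j)\varepsilon^j+h(\delta_j)\varepsilon^{-j}\big)-\beta\ge0.$$
After clearing denominators, $\beta$ and the values of the fixed functions $g,h$ lie in $\mathcal O$. Write the left side as $\sum_{j=-L}^L\gamma_j\varepsilon^j$. The $\gamma_j$ come from a fixed finite subset of $\mathcal O$, say with $|\gamma_j|,|\gamma_j'|\le\Gamma$.

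Start with $t=0$ and perform $t\leftarrow\varepsilon t+\gamma_j$ for $j=L,L-1,\dots,-L$. The final $t$ has the sign of the sum. At every step, $|t'|\le\Gamma\varepsilon/(\varepsilon-1)$. Once $|t|>\Gamma/(\varepsilon-1)$, the sign of $t$ can no longer change. Only finitely many $t\in\mathcal O$ have both $t$ and $t'$ within these bounds, so the computation needs only finitely many states.

The computation reads the word once backward and once forward. A two-way finite automaton can be converted effectively into an ordinary one [12], so each inequality defines a regular language. Now take Boolean combinations, require a single $1$ on each exponent track, erase the tracks of $z$ and $l$, and delete trailing zero letters. Each of these operations preserves regularity effectively. □

*Proof of Theorem 2.*

**Step 1: candidates.** Fix $J$ and an ordered basis. Now $\bar x\in K^n$. If $i=\sigma(i)$, then (3.2) leaves finitely many values for $\ell_ix$.

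If $i<\sigma(i)$, then $\xi=\ell_ix\in\mathcal O$ satisfies $|\xi-\beta|\,|\xi'-\gamma|\le C_1$ for fixed $\beta,\gamma\in K$. One of the two factors is at most $\sqrt{C_1}$. Accordingly, either
$$|(\xi-\beta)(\xi-\beta)'|\le C_1+\sqrt{C_1}\,|\gamma-\beta'|$$
or
$$|(\xi-\gamma')(\xi-\gamma')'|\le C_1+\sqrt{C_1}\,|\beta-\gamma'|.$$
Thus $\xi-\beta$ or $\xi-\gamma'$ has bounded norm and bounded denominator.

Such numbers form finitely many orbits under multiplication by $\varepsilon^{\mathbb Z}$. Indeed, each nonzero orbit has a member $\lambda$ with $1\le|\lambda|<\varepsilon$, and then $\lambda'$ is bounded too. These members can be listed. It follows that $\xi$ lies in a computable finite union of points and of sequences
$$\{\theta+\lambda\varepsilon^{k}:k\in\mathbb N\}\quad\text{or}\quad\{\theta+\lambda\varepsilon^{-k}:k\in\mathbb N\},\qquad\theta,\lambda\in K,\ \lambda\ne0.$$

Let $e_1,\dots,e_n$ be the basis dual to $\ell_1,\dots,\ell_n$. Then $e_i'=e_{\sigma(i)}$, and the pair $\{i,\sigma(i)\}$ contributes $\xi e_i+\xi'e_i'$ to $x$. Hence $\operatorname{ext}X_J$ is covered by the images of finitely many maps
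$$f(k)=v+\sum_{i=1}^d\big(\varepsilon^{k_i}u_i+\varepsilon^{-k_i}u_i'\big),\qquad k\in\mathbb N^d,\tag{4.2}$$
with $d\le d^*$ and $v$ rational. The vectors $u_1,u_1',\dots,u_d,u_d'$ are nonzero multiples of distinct $e_j$, so they are linearly independent. In particular, $f$ is injective.

List the maps $F=\phi_J\circ f$, over all $J$ and all ordered bases, as $F_1,\dots,F_t$. By Lemma 1, their images cover $E$.

**Step 2: selection.** Let $Z_s$ be the set of $k$ such that $F_s(k)\in E$ and $F_s(k)$ is not in the image of an earlier map. Then $E$ is the disjoint union of the sets $F_s(Z_s)$.

Write $F_s=\phi_J\circ f$. By Lemmas 1 and 4, $k\in Z_s$ exactly when the first of the following statements holds and the other two fail:

- some $z\in X_J$ equals $f(k)$;
- for some $1\le r\le H$, there are $z^1,\dots,z^r\in X_J\setminus\{f(k)\}$ with sum $rf(k)$;
- $F_s(k)=F_j(l)$ for some $j<s$ and some $l$.

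Each statement has the form treated in Lemma 5. So $Z_s$ is regular, and we can compute a deterministic automaton for it.

**Step 3: decomposition.** In each automaton, let $\tau$ be the map on states induced by the zero letter. Since the state sets are finite, there is one integer $\rho\ge1$ with $\tau^{2\rho}=\tau^\rho$ for all of them.

Given $k\in\mathbb N^d$, sort its coordinates as $k_{\pi(1)}\le\dots\le k_{\pi(d)}$, breaking ties by index. Form the gaps
$$g_1=k_{\pi(1)},\qquad g_i=k_{\pi(i)}-k_{\pi(i-1)}\quad(i>1).$$
Classify $k$ by $\pi$, by the value of each gap that is at most $\rho$, and by the residue modulo $\rho$ of each gap that exceeds $\rho$. There are finitely many classes. Within a class, the encodings differ only in the lengths of runs of zero letters, and the lengths that vary are at least $\rho$ and fixed modulo $\rho$. Hence $Z_s$ is a union of classes, and testing one member of each class identifies them.

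Consider a class with $e$ gaps exceeding $\rho$. In order, these gaps are $r_j+\rho t_j$ for $j=1,\dots,e$, where $\rho<r_j\le2\rho$ is fixed and $t_j\in\mathbb N$ is free. Put $h_j=t_1+\dots+t_j$. The class is parametrized by $0\le h_1\le\dots\le h_e$. Each $k_i$ is either constant, or a constant plus $\rho h_j$ for one $j$. Every $j$ occurs.

Substitute this into (4.2), put $\eta=\varepsilon^\rho$, and collect terms. The constant term is rational. The coefficients of $\eta^{h_j}$ and $\eta^{-h_j}$ are conjugate. These $2e$ vectors are nonzero combinations of disjoint subsets of an independent set, so they are independent. Applying $\phi_J$ gives a Pell family of rank $e\le d^*$.

Since $F_s$ is injective, distinct classes give disjoint families. □

**Corollary.** *Under the hypotheses of Theorem 2, suppose that $E$ is infinite. Then there are a computable integer $d$ with $1\le d\le d^*$ and a computable rational $\kappa>0$ such that*
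$$\#\{(x,y)\in E:\|x\|\le R\}=\kappa\Big(\frac{\log R}{\log\varepsilon}\Big)^d+O\big((\log R)^{d-1}\big).$$

*Proof.* Consider a family of rank $d\ge1$. By (ii), distinct $k$ give distinct points, and $\|x\|$ lies between two positive multiples of $\eta^{k_d}$ when $k_d$ is large. The family therefore contributes $(\log R/\log\eta)^d/d!+O((\log R)^{d-1})$ points. Sum over the families. □

## 5. Problems with No Optimal Solution

In (P) with $\alpha=\sqrt D$, the objective decreases geometrically to its infimum along the hyperbola (2.1). We now show that every failure of attainment with quadratic constraint data contains such a sequence. Write $c=(c_1,c_2)$.

**Theorem 3.** *Let $A_1$, $A_2$ and $b$ have entries in $K$, and let $c$ be any real vector. Suppose that (M) has a finite infimum $r$ that is not attained. Then $E$ contains a Pell family of rank one, $p_k=v+\eta^ku+\eta^{-k}w$, such that*
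$$cp_k=r+\gamma\eta^{-k}\qquad(k\in\mathbb N)$$
*for some $\gamma>0$.*

*Proof.* We first use the perturbation argument of Meyer and Qi [11] to see that $\inf_{p\in E}cp=r$. For $\delta>0$, the function $cp+\delta\|p\|_1$ is linear on the nonnegative orthant, and it is at least $r+\delta\|p\|_1$ on the closed set $S$. Its minimizers on $S$ thus form a nonempty compact set. Their convex hull is a compact face of $\operatorname{conv}(S)$, so it contains a point $p^\delta\in E$. For every $p\in S$ we have $cp^\delta\le cp+\delta\|p\|_1$. Hence $cp^\delta\to r$ as $\delta\to0$.

By Theorem 2, one family (4.1) contains a minimizing sequence. Pass to a subsequence along which each gap $k_i-k_{i-1}$, with $k_0=0$, is constant or tends to infinity. Since $r$ is not attained, the number $e$ of gaps that tend to infinity is positive. Let $h_j$ be the sum of the first $j$ of these gaps. Holding the other gaps fixed and collecting terms, we obtain points
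$$p(h)=\hat v+\sum_{j=1}^e\big(\eta^{h_j}\hat u_j+\eta^{-h_j}\hat w_j\big),$$
which belong to the family for all integers $0\le h_1\le\dots\le h_e$.

Along the minimizing sequence, $h_1\to\infty$ and $h_{j+1}-h_j\to\infty$. If some $c\hat u_j$ were nonzero, the term with the largest such $j$ would make $|cp(h)|$ tend to infinity. So $c\hat u_j=0$ for all $j$, and passing to the limit gives $c\hat v=r$.

Now take $p_k=p(k,\dots,k)$. Collecting terms preserves (i) and (ii), so this is a Pell family of rank one. We have $cp_k=r+\gamma\eta^{-k}$ with $\gamma=\sum_jc\hat w_j$. Every feasible value exceeds $r$, so $\gamma>0$. □

The restriction on the field in Theorems 2 and 3 is necessary.

**Theorem 4.** *For a subfield $\mathbb F$ of $\mathbb R$, the following are equivalent.*

*(a) $[\mathbb F:\mathbb Q]\le2$.*

*(b) Whenever $A_1$, $A_2$ and $b$ have entries in $\mathbb F$, the set $E$ is a finite union of sets (4.1). Here $\eta>1$ and the vectors may be arbitrary reals, and (i) and (ii) are not required.*

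*(c) Every feasible and bounded problem (M) with data in $\mathbb F$ has a minimizing sequence in an affine subspace of dimension at most two.*

*Proof.* Theorem 2 shows that (a) implies (b).

Assume (b). If the infimum is attained, a constant sequence satisfies (c). Otherwise, the construction of $p_k$ in Theorem 3 uses only the form (4.1), and it gives a minimizing sequence in $v+\operatorname{span}(u,w)$. So (b) implies (c).

Suppose that (a) fails. Choose positive $\alpha,\beta\in\mathbb F$ with $1,\alpha,\beta$ linearly independent over $\mathbb Q$, and consider
$$\begin{aligned}&\text{minimize}&&y_1+y_2\\&\text{subject to}&&y_1=\alpha x_1-x_2,\quad y_2=\beta x_1-x_3,\quad y_3=x_1-1,\\&&&x\ge0,\quad y\ge0,\quad x\ \text{integer}.\end{aligned}$$
By Kronecker's theorem the infimum is $0$. Since $y_1$ is at least the fractional part of $\alpha x_1$, every minimizing sequence has $x_1\to\infty$. Hence $x/x_1\to(1,\alpha,\beta)$.

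If the sequence lay in a plane, its $x$-parts would be integer points whose affine hull is a proper subspace of $\mathbb R^3$. They would then satisfy an equation $gx=g_0$ with $g$ rational and nonzero. Dividing by $x_1$ and passing to the limit gives $g_1+g_2\alpha+g_3\beta=0$, a contradiction. Thus (c) fails. □

## 6. An Open Question

Theorem 4 identifies the fields over which the finite description holds. It does not identify those over which the counting bound holds.

The exponent $\lfloor n/2\rfloor$ for systems (3.1) already fails over a cyclic cubic field. There the totally positive algebraic integers form a set (3.1) in three variables, with coefficients in the field. Every totally positive unit is an extreme point, as in [1], so the count has order at least $(\log R)^2$.

This argument needs all the conjugate embeddings to take values in the field. Does every subfield of $\mathbb R$ of degree greater than two admit a system (3.1) whose number of extreme points of norm at most $R$ is not $O((\log R)^{\lfloor n/2\rfloor})$? I do not know the answer even for $\mathbb Q(\sqrt[3]2)$.
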